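# Tight Approximation Thresholds for Multifaceted Network Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Optimal Influential Pieces Assignment (OIPA) problem, a campaign has $\ell$ pieces and a budget of $k$ assignments of pieces to promoters. A user who receives $s\ge1$ pieces adopts the campaign with probability $1/(1+e^{\alpha-\beta s})$. Li, Fan, Ovchinnikov and Karras showed that OIPA on $n$ users cannot be approximated within $\frac12n^{1-\varepsilon}$ in polynomial time unless NP = ZPP. Their proof needs $\ell$, $\alpha$ and $\beta$ to grow with $n$.**

**We determine the approximability of OIPA both for growing and for fixed parameters. In general, it is NP-hard to approximate within a factor of $n-n^{\varepsilon}$, for every fixed $\beta>0$, while a factor of $n$ is easy to achieve. For all fixed $\alpha$, $\beta$ and $\ell$, we give an explicit constant $\gamma_\ell(\alpha,\beta)$ such that a randomized polynomial-time algorithm achieves ratio $\gamma_\ell-\varepsilon$, while ratio $\gamma_\ell+\varepsilon$ is NP-hard. When $\ell$ is part of the input, the threshold is $\inf_\ell\gamma_\ell$, which is $\Theta(\alpha e^{-\alpha})$ for fixed $\beta$ and large $\alpha$.**

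## I. Introduction

A campaign on a social network often persuades a user only after several different messages have reached her. Classical *Influence Maximization* (IM) [15] does not capture this effect, because it spreads a single message. Li et al. [16] therefore introduced the *Optimal Influential Pieces Assignment* (OIPA) problem. The $\ell$ pieces of a campaign propagate independently, and adoption follows a logistic curve, with parameters $\alpha$ and $\beta$, in the number of pieces received. The resulting objective need not be submodular.

Their hardness theorem [16, Theorem 1] excludes a polynomial-time approximation factor of $\frac12n^{1-\varepsilon}$ unless NP = ZPP. The reduction is from Maximum Clique, so Zuckerman's theorem [24] weakens the assumption to P ≠ NP. However, the hard instances have $\Theta(n)$ pieces, $\alpha=\Theta(n\log n)$ and $\beta=\Theta(\log n)$. The theorem says nothing about a fixed adoption curve or a handful of pieces, which is the setting of the experiments in [16]. On the positive side, Li et al. give a branch-and-bound method with ratio $1-1/e$, but no polynomial bound on its running time.

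In this paper, we find what polynomial time can achieve. Let $f(0)=0$ and $f(s)=1/(1+e^{\alpha-\beta s})$ for $s\geq1$. Define

$$
\gamma_\ell=\min_{0\le a<b\le \ell}\ \inf_{0<t\le1}\ \frac{\mathbb E\, f\big(\mathrm{Bin}(a,1-e^{-1})+\mathrm{Bin}(b-a,1-e^{-t})\big)}{(1-t)f(a)+t f(b)}, \tag{1}
$$

where $a,b$ are integers and the two binomial variables are independent. Let $\gamma_\infty=\inf_\ell\gamma_\ell$. Our contributions are the following, for any constant $\varepsilon\in(0,1)$.

- For all fixed $\alpha,\beta,\ell$, ratio $\gamma_\ell+\varepsilon$ is NP-hard, even on two-layer networks with probabilities in $\{0,1\}$ (Theorem 1).
- For every fixed $\beta$, with $\alpha$ and $\ell$ in the input, factor $n-n^\varepsilon$ is NP-hard, whereas factor $n$ is achievable. Factor $n^{1-\varepsilon}$ is NP-hard already for $\ell,\alpha=O(\log n)$ (Theorem 2).
- For all fixed $\alpha,\beta$, a randomized algorithm achieves ratio $\gamma_\ell-\varepsilon$ in polynomial time, even when $\ell$ is in the input (Theorem 3). The constant $\gamma_\ell$ is therefore optimal unless NP ⊆ BPP.
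- We evaluate the threshold in several cases (Theorem 4). For the parameters of the running example in [16], it is about $0.606$. Thus no polynomial-time algorithm guarantees $1-1/e$ for these parameters unless P = NP.

Section II reviews earlier work and Section III defines the problem. Section IV proves the hardness results, Section V presents the algorithm, and Section VI evaluates the threshold. Section VII concludes, and the appendix contains one deferred proof.

## II. Related Work

**Non-submodular IM:** Classical IM has threshold $1-1/e$ [11], [15]. Non-submodular diffusion rules can make it hard within polynomial factors [15], [21]. Our Theorem 2 borrows from [15] the device of attaching many followers to a covering gadget. Zhang et al. [23] prove a near-linear hardness factor for billboard placement with a logistic response. Becker et al. [5] obtain hardness for balancing several campaigns from densest subhypergraph problems, under assumptions stronger than P ≠ NP. Chen et al. [8] rule out every constant factor for a model with two kinds of seeds. These results do not give a threshold for a fixed logistic curve.

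**Concave coverage:** The closest tight results are those of Dudycz et al. [9] and Barman, Fawzi and Fermé [4]. The latter consider a concave, sublinear reward for the number of times an element is covered, and show that the threshold is a Poisson ratio. Both extend Feige's partition systems [11], as we do. For a concave reward, Jensen's inequality shows that concentrating the budget on part of a hard instance is useless. For an S-shaped reward, concentration can pay off, and this is the main obstacle we face. Ghoshal and Lee [12] overcome a similar obstacle for biased constraint satisfaction by assuming the Small Set Expansion Hypothesis. We instead hide each Label Cover question in a tuple of random questions. This device is akin to Moshkovitz's fortification [18], and Holmerin and Khot [13] earlier used mixing to handle global constraints.

**Correlation gaps:** The constant $\gamma_\ell$ is a Poisson version of the correlation gap of Agrawal et al. [1]. Our linear program sums concave closures, as Shioura [22] and Husić et al. [14] do for certain submodular objectives. We round it by the Poisson rounding of Dughmi, Roughgarden and Yan [10]. In their setting, the rounded value is concave. In ours, the rounded value of each user is log-concave, which we deduce from the theory of Anari et al. [2] and Brändén and Huh [7].

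## III. Preliminaries

### A. Topic-aware Influence Model

We use the model of [16]. The network is a directed graph $G(V,E)$ with $n=|V|$. Each edge $e$ has a vector $\mathbf p(e)$ of probabilities indexed by topics, and each piece $j\in[\ell]=\{1,\dots,\ell\}$ is a distribution $\mathbf t_j$ over topics. Edge $e$ is *live* for piece $j$ with probability $\mathbf t_j\cdot\mathbf p(e)$, independently over edges and pieces. A user *receives* piece $j$ if a path of such edges leads to her from a seed of that piece. In particular, a seed receives the pieces assigned to it.

Our reductions give each piece its own topic, so edge probabilities can be set separately for each piece.

### B. Problem Definition

Let $V^p\subseteq V$ be a nonempty set of promoters. A *plan* is a tuple $\bar S=(S_1,\dots,S_\ell)$ of seed sets $S_j\subseteq V^p$, which may overlap. We identify it with its set of *assignments* $\{(u,j):u\in S_j\}$, so that $|\bar S|=\sum_j|S_j|$. Let $N_v(\bar S)$ be the number of pieces that user $v$ receives. The *adoption utility* (AU) is

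$$\sigma(\bar S)=\sum_{v\in V}\mathbb E f(N_v(\bar S)).$$

**Definition 1** (OIPA [16])**.** *Given the network, the pieces, the promoters, rational $\alpha,\beta>0$ and a budget $k\ge1$, maximize $\sigma(\bar S)$ subject to $|\bar S|\le k$. We denote the maximum by OPT.*

A plan has *ratio* $c$, or equivalently *factor* $1/c$, if its utility is at least $c\cdot\mathrm{OPT}$. We prove hardness by exhibiting an NP-hard gap in OPT. In our hard instances, the utility of a plan can be computed to polynomially many bits in polynomial time. Hence an algorithm that beats the gap implies P = NP, or NP ⊆ BPP if it is randomized.

## IV. Problem Analysis

We first study two functions that describe the utility of a single user (Section IV-A). We then turn their ratio into hardness for fixed parameters (Section IV-B) and treat the general case (Section IV-C).

### A. Properties of the Adoption Utility

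For $y\in\mathbb R_{\ge0}^\ell$, let

$$F(y)=\mathbb E f(I_1+\dots+I_\ell),$$

where the $I_j$ are independent Bernoulli variables with means $1-e^{-y_j}$. This function is continuous, symmetric and nondecreasing.

Let $\Delta_\ell=\{y:1\ge y_1\ge\dots\ge y_\ell\ge0\}$. Each $y\in\Delta_\ell$ defines a random variable $M_y\in\{0,\dots,\ell\}$ by $\Pr[M_y\ge j]=y_j$. Let

$$L(y)=\mathbb E f(M_y)=\sum_{j=1}^\ell y_j\,\big(f(j)-f(j-1)\big).$$

Informally, $L$ is the utility when the pieces arrive in a coordinated way, and $F$ is the utility when the same effort is scattered at random.

**Example 1.** *Let $\ell=2$, $\alpha=3$ and $\beta=1$, so that $f(1)\approx0.119$ and $f(2)\approx0.269$. At $y=(1,1)$ we have $L(y)\approx0.269$ and $F(y)\approx0.163$. Their ratio is about $0.606$.*

**Lemma 1.** *$F$ is log-concave on $\mathbb R^\ell_{\ge0}$.*

The proof is in the appendix. We use the following consequence: at a convex combination of finitely many points, $F$ is at least its smallest value at those points.

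**Lemma 2.** *$\gamma_\ell=\inf\{F(y)/L(y): y\in\Delta_\ell,\ y\ne0\}$.*

*Proof.* The set $\Delta_\ell$ is a simplex with vertices $v_0,\dots,v_\ell$, where $v_a$ consists of $a$ ones followed by zeros. The quotient in (1) is $F/L$ at $(1-t)v_a+tv_b$. Thus $\gamma_\ell$ is the infimum of $F/L$ over the nonzero points on the edges of the simplex.

Take any nonzero $y\in\Delta_\ell$. The polytope $\{y'\in\Delta_\ell:L(y')=L(y)\}$ is a hyperplane section of the simplex, so its vertices lie on edges of the simplex. At each of these vertices, $F\ge\gamma_\ell L(y)$. Since $y$ is a convex combination of them, Lemma 1 gives $F(y)\ge\gamma_\ell L(y)$. □

The next lemma shows that an even split of the budget among the pieces is best when their roles are shuffled at random. When all coordinates of $y$ are equal, it follows from a classical result of Pledger and Proschan [19].

**Lemma 3.** *Let $y\in\mathbb R^\ell_{\ge0}$, let $b_1,\dots,b_\ell\ge0$ have mean $b$, and let $\tau$ be a uniform permutation of $[\ell]$. For any nondecreasing function in place of $f$,*

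$$\mathbb E_\tau F(b_1y_{\tau(1)},\dots,b_\ell y_{\tau(\ell)})\le F(by).$$

*Proof.* We claim that replacing two entries, say $b_1$ and $b_2$, by their mean $c$ does not decrease the left side. Condition on $\tau(3),\dots,\tau(\ell)$. The two remaining coordinates $y',y''$ go to pieces 1 and 2 in random order. Let $Y=I_1+I_2$, which is then independent of the other indicators. By convexity,

$$\Pr[Y=0]=\tfrac12\big(e^{-b_1y'-b_2y''}+e^{-b_2y'-b_1y''}\big)\ge e^{-c(y'+y'')}.$$

The functions $g(x)=1-e^{-xy'}$ and $h(x)=1-e^{-xy''}$ are nonnegative, nondecreasing and concave. Hence

$$\Pr[Y=2]=\frac{g(b_1)h(b_2)+g(b_2)h(b_1)}2\le\frac{g(b_1)+g(b_2)}2\cdot\frac{h(b_1)+h(b_2)}2\le g(c)h(c).$$

So averaging makes $Y$ stochastically at least as large, which proves the claim.

Among the maximizers of the left side over all nonnegative vectors with mean $b$, choose one that minimizes $\sum_j b_j^2$. It exists by compactness, and the claim forces it to be constant. Its value is $F(by)$ by symmetry. □

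### B. Hardness for Fixed Parameters

A *two-layer instance* consists of promoters $V^p$ and a disjoint set $W$ of *receivers*. All edges go from $V^p$ to $W$, and all probabilities are 0 or 1. We write $\mathrm{val}(\bar S)=\frac1{|W|}\sum_{v\in W}f(N_v(\bar S))$.

We reduce from *Label Cover*. An instance is a biregular bipartite graph with sides $A,B$, together with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\phi$ satisfies the edge $e=(u,w)$ if $\pi_e(\phi(u))=\phi(w)$. We use the following standard theorem [3], [11], [20]: for every $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

Fix a rational $y\in\Delta_\ell$ and constant integers $m,K$. A *probe at $w\in B$* is a random triple $(e,h,U)$ drawn as follows. The edge $e=(u,w)$ is uniform among the edges at $w$, and the position $h\in[K]$ is uniform. The tuple $U\in A^K$ has $U_h=u$, and its other entries are independent and uniform. If $w$ is uniform, biregularity makes $e$ a uniform edge and $U$ a uniform tuple.

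We construct a two-layer instance in three steps.

1) The promoters are the pairs $(U,\lambda)\in A^K\times\Sigma_A^K$. The budget is $k=\ell|A|^K$.

2) There is one receiver for each outcome of the following experiment.
   - Draw a uniform $w\in B$ and a uniform permutation $\tau$ of $[\ell]$.
   - For each *slot* $(j,i)\in[\ell]\times[m]$, independently draw a probe $(e_{ji},h_{ji},U_{ji})$ at $w$.
   - For each label $c\in\Sigma_B$, independently draw a copy $M_c$ of $M_y$ and a uniform $i_c\in[m]$.

3) Promoter $(U,\lambda)$ passes piece $j$ to a receiver if and only if there is an $i\in[m]$ such that $U=U_{ji}$ and the label $c=\pi_{e_{ji}}(\lambda_{h_{ji}})$ satisfies $i_c=i$ and $M_c\ge\tau(j)$.

Since $y$ is a fixed rational vector, each $M_c$ can be generated from a uniform choice in a set of constant size. The experiment then has polynomially many equally likely outcomes. The construction is therefore deterministic and takes polynomial time.

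**Lemma 4.** *Fix $\ell$, a rational $y\in\Delta_\ell$, a number $\eta>0$, and any nondecreasing $f:\{0,\dots,\ell\}\to[0,1]$ with $f(0)=0$. Given a two-layer instance with budget $k\le\ell|V^p|$, it is NP-hard to distinguish the following cases.*

- *YES: some plan of size $k$ has $\mathrm{val}(\bar S)=L(y)$.*
- *NO: every plan of size $bk$, where $0\le b\le2$, has $\mathrm{val}(\bar S)\le F(by)+\eta$.*

*Proof.* Choose an integer $m\ge2\ell$, then integers $D$ and $K$, and finally $\delta$, so that each of

$$\frac{2\ell^2}{m},\qquad\frac{2\ell m}{D},\qquad\frac{\ell m}{\sqrt K},\qquad(\ell mD)^2\delta$$

is at most $\eta/4$. Apply the construction above.

Suppose that $\phi$ satisfies every edge. For each $U\in A^K$, assign all pieces to the promoter $(U,(\phi(U_1),\dots,\phi(U_K)))$. In every slot of a receiver, the projected label is $c=\phi(w)$. The receiver thus gets piece $j$ exactly when $\tau(j)\le M_c$, so she gets $M_c$ pieces. The value is $L(y)$.

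Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and consider a plan of size $bk$ with $b\le2$. Define

$$\Lambda_j(U)=\{\lambda:(U,\lambda)\in S_j\},\qquad b_j=\mathbb E_U|\Lambda_j(U)|,$$

where $U$ is uniform. Then $\sum_jb_j=b\ell\le2\ell$.

*Step 1: removing long lists.* Empty every list $\Lambda_j(U)$ with more than $D$ elements. By Markov's inequality and a union bound over slots, this affects at most a $2\ell m/D$ fraction of the receivers. The value drops by at most $\eta/4$. From now on, all lists have size at most $D$, and $\mathbb E_U|\Lambda_j(U)|\le b_j$.

*Step 2: different slots rarely share a label.* Let

$$P_{ji}=\{\pi_{e_{ji}}(\lambda_{h_{ji}}):\lambda\in\Lambda_j(U_{ji})\}.$$

Fix distinct slots $(j,i)$ and $(j',i')$. Label all Label Cover vertices independently, as follows. For $u\in A$, draw a uniform $h$, a uniform $U$ with $U_h=u$ and a uniform $\lambda\in\Lambda_j(U)$, and use the label $\lambda_h$. For $w\in B$, draw a probe $(e',h',U')$ at $w$ and a uniform $\lambda'\in\Lambda_{j'}(U')$, and use the label $\pi_{e'}(\lambda'_{h'})$. If a list is empty, use any label.

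For a uniform edge $e=(u,w)$, the triples $(e,h,U)$ and $(e',h',U')$ are distributed as two independent probes at a uniform $w$. If their projected lists meet, then $e$ is satisfied with probability at least $D^{-2}$. It follows that $\Pr[P_{ji}\cap P_{j'i'}\ne\emptyset]\le D^2\delta$. By a union bound, the sets $P_{ji}$ are pairwise disjoint except with probability $\eta/4$.

*Step 3: slots with disjoint labels are independent.* Say that slot $(j,i)$ *fires* if some $c\in P_{ji}$ has $i_c=i$ and $M_c\ge\tau(j)$. The receiver gets piece $j$ exactly when one of the slots $(j,i)$ fires. Condition on $w$, $\tau$ and the probes, and suppose that the sets $P_{ji}$ are disjoint. The slots then fire independently, and slot $(j,i)$ fires with probability at most $g_{j,\tau}(U_{ji})$, where

$$g_{j,\tau}(U)=\min\{1,\ |\Lambda_j(U)|\,y_{\tau(j)}/m\}.$$

For $q\in[0,1]^{\ell\times m}$, let $H(q)$ be the expected utility of a receiver whose slots fire independently with probabilities $q_{ji}$. The function $H$ is nonnegative. In each coordinate it is affine, with slope in $[0,1]$. Given $w$ and $\tau$, the probes are independent, so their expectations can be moved inside $H$. Steps 1 and 2 thus bound the value of the original plan by

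$$\mathbb E\,H\big((g_{j,\tau}(U_{ji}))_{j,i}\big)+\frac\eta2=\mathbb E_{w,\tau}H\big((\mathbb E[g_{j,\tau}(U_{ji})\mid w,\tau])_{j,i}\big)+\frac\eta2. \tag{2}$$

*Step 4: the plan cannot favor particular vertices $w$.* Let $g:A^K\to[0,1]$ have mean $\bar g$. For a uniform tuple $U$, put $g^{(h)}(u)=\mathbb E[g(U)\mid U_h=u]-\bar g$. The functions $g^{(h)}(U_h)$ are projections of $g-\bar g$ onto mutually orthogonal subspaces. Therefore $\sum_h\mathbb E_u[g^{(h)}(u)^2]\le\mathrm{Var}(g)\le1$. For a probe at a uniform $w$, Jensen's inequality gives

$$\mathbb E_w\big(\mathbb E[g(U)\mid w]-\bar g\big)^2=\mathbb E_w\big(\mathbb E[g^{(h)}(u)\mid w]\big)^2\le\frac1K\sum_h\mathbb E_u[g^{(h)}(u)^2]\le\frac1K.$$

Apply this to each $g_{j,\tau}$. Replacing every argument of $H$ in (2) by the corresponding mean $\bar g_{j,\tau}$ changes the expectation by at most $\ell m/\sqrt K\le\eta/4$.

*Step 5: comparison with $F$.* Put $x_j=b_jy_{\tau(j)}$. Then $\bar g_{j,\tau}\le x_j/m\le1$. When the slots fire independently with probabilities $\bar g_{j,\tau}$, piece $j$ arrives with probability at most

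$$1-(1-x_j/m)^m\le1-e^{-x_j}+\frac{x_j^2}{2m}.$$

The error terms sum to at most $2\ell^2/m\le\eta/4$. Altogether,

$$\mathrm{val}(\bar S)\le\mathbb E_\tau F(b_1y_{\tau(1)},\dots,b_\ell y_{\tau(\ell)})+\eta\le F(by)+\eta,$$

where the last inequality is Lemma 3. □

**Theorem 1.** *Fix $\alpha,\beta>0$, $\ell\ge1$ and $\varepsilon>0$. It is NP-hard to approximate OIPA with ratio $\gamma_\ell+\varepsilon$, even on two-layer instances. If $\ell$ is part of the input, ratio $\gamma_\infty+\varepsilon$ is NP-hard.*

*Proof.* By Lemma 2 and continuity, some rational nonzero $y\in\Delta_\ell$ has $F(y)<(\gamma_\ell+\varepsilon/2)L(y)$. Apply Lemma 4 with $\eta=\varepsilon L(y)/4$. Copy all receivers equally often until $k\le\eta|W|$, which leaves val unchanged.

In the YES case, $\mathrm{OPT}\ge|W|L(y)$. Promoters have no incoming edges, so together they contribute at most $k$. In the NO case, therefore,

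$$\mathrm{OPT}\le|W|(F(y)+2\eta)<(\gamma_\ell+\varepsilon)|W|L(y).$$

For the last claim, fix $\ell$ with $\gamma_\ell\le\gamma_\infty+\varepsilon/2$ and apply the first claim with $\varepsilon/2$. □

### C. Hardness and Approximability in General

We now let $\alpha$ and $\ell$ grow. The reduction below separates instances where almost everyone adopts from instances where about one user does.

**Theorem 2.** *OIPA has a polynomial-time approximation with factor $n$. For every fixed $\beta>0$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate*

*(a) within a factor of $n-n^\varepsilon$, even when $\ell\le n^\varepsilon$;*

*(b) within a factor of $n^{1-\varepsilon}$, even when $\ell=O(\log n)$ and $\alpha=O(\log n)$.*

*Proof.* No user receives more than $\min\{k,\ell\}$ pieces. Assigning that many pieces to one promoter gives utility at least $f(\min\{k,\ell\})\ge\mathrm{OPT}/n$.

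For hardness, apply Lemma 4 with one piece, $y=1$, $\eta=0.03$ and the reward $s\mapsto\min\{s,1\}$. This recovers a form of Feige's covering gap [11]. We obtain a bipartite graph from a set $Q$ to a set $W$, and a budget $\kappa\le|Q|$. In the YES case, $\kappa$ vertices of $Q$ cover $W$. In the NO case, for every $b\ge0$, any $b\kappa$ vertices cover a fraction of $W$ that is at most

$$1-2/e+b/e+0.03. \tag{3}$$

For $b\le2$, this follows from the tangent to $1-e^{-b}$ at $b=1$. For $b>2$, the bound exceeds 1.

Let $n_0=|Q|+|W|+1$. By copying $W$, we may assume that $|W|$ exceeds any required constant. Set $n=(n_0+1)^{\lceil2/\varepsilon\rceil}$, so that $n_0+1\le n^{\varepsilon/2}$. Choose an integer $r=O(\log n)$ with

$$e^{-r/512}\le n^{-3},\qquad e^{-\beta r/32}\le n^{-3}.$$

Let $\omega=(1-1/|W|)^{|W|}\in[1/4,1/e]$ and $\psi(c)=1-\omega^c$. Then $\psi(1)-\psi(2/3)=\omega^{2/3}-\omega>1/8$, since this concave function of $\omega$ exceeds $0.14$ at both endpoints. Put $\mu=\psi(1)-1/16>1/2$.

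Take $d=r\kappa$ for (a) and $d=0$ for (b), and build the following instance.

1) There are $r$ *main* pieces and $d$ *filler* pieces.
2) The users are $Q$, $W$, a vertex $u_0$, a hub $v_0$, and $n-n_0-1$ followers. The promoters are $Q\cup\{u_0\}$.
3) Main pieces cross the given edges from $Q$ to $W$ with probability 1. They pass from each vertex of $W$ to $v_0$ with probability $1/|W|$.
4) Filler pieces pass from $u_0$ to $v_0$ with probability 1. All pieces pass from $v_0$ to each follower with probability 1. All other probabilities are 0.
5) The budget is $k=d+r\kappa$, and $\alpha=\beta(d+r\mu)$.

If the seeds of a main piece cover a fraction $c$ of $W$, that piece reaches the hub with probability $\psi(c)$.

*YES case.* Assign every filler piece to $u_0$ and every main piece to a cover. Then $N_{v_0}$ is distributed as $d+\mathrm{Bin}(r,\mu+1/16)$. By Hoeffding's inequality, $N_{v_0}\ge d+r\mu+r/32$ except with probability $e^{-r/512}$. On that event, $f(N_{v_0})\ge1-e^{-\beta r/32}$. The hub and its followers give

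$$\mathrm{OPT}\ge(n-n_0)(1-2n^{-3}). \tag{4}$$

*NO case.* We first bound the utility of the hub under any feasible plan. If a filler piece is not assigned to $u_0$, add that assignment. If the budget is then exceeded, drop an assignment that does not give a filler piece to $u_0$. For every outcome of the live edges, the hub gains one piece and loses at most one. For this bound, we may therefore assume that all filler pieces are assigned to $u_0$.

At most $r\kappa$ assignments remain for the main pieces. By (3), their covered fractions have mean at most $1-1/e+0.03<2/3$. Since $\psi$ is increasing and concave,

$$\mathbb E N_{v_0}\le d+r\psi(2/3)\le d+r\mu-r/16.$$

By Hoeffding's inequality, $N_{v_0}\le d+r\mu-r/32$ except with probability $e^{-r/512}$. On that event, $f(N_{v_0})\le e^{-\beta r/32}$. Thus, under every feasible plan, the hub and each follower contribute at most $2n^{-3}$.

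In case (a), we have $k=2d$, so at most one promoter receives more than $d$ pieces. A vertex of $W$ receives at most $r\le d$ pieces, and $f(d)\le e^{-\beta r\mu}\le n^{-3}$. Hence $\mathrm{OPT}\le1+2n^{-2}$. The gap to (4) exceeds $n-n_0-1\ge n-n^\varepsilon$. Also, $\ell=r(\kappa+1)\le n^\varepsilon$ for large $n$.

In case (b), $\mathrm{OPT}\le n_0+1\le n^{\varepsilon/2}$. The gap to (4) exceeds $n^{1-\varepsilon}$ for large $n$. Here $\ell=r$ and $\alpha\le\beta r$. □

The logarithms in (b) cannot be lowered unless NP ⊆ BPP. The expected number of users who receive at least one piece is monotone and submodular in the set of assignments, and $\sigma$ lies between $f(1)$ and $f(\ell)$ times this number. The greedy algorithm with sampling [15] thus has ratio $\Omega(f(1)/f(\ell))=\Omega(e^{-\min\{\alpha,\beta\ell\}})$. For fixed $\beta$, this is $n^{-o(1)}$ whenever $\alpha$ or $\ell$ is $o(\log n)$.

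## V. Approximation Algorithm

This section matches Theorem 1. We estimate the utility by sampling (Section V-A), bound the optimum by a linear program (Section V-B), and round its solution (Section V-C). Fix $\alpha,\beta$ and $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/7$.

### A. AU Estimation

We use the multi-reverse-reachable sets of [16], which extend those of [6]. Sample $i$ consists of a uniform user and an independent live-edge graph for each piece. Let $R_i^j$ be the set of promoters that reach this user in the graph of piece $j$. Given $\theta$ independent samples, define

$$N_i(\bar S)=|\{j:S_j\cap R_i^j\ne\emptyset\}|,\qquad\hat\sigma(\bar S)=\frac n\theta\sum_{i=1}^\theta f(N_i(\bar S)).$$

**Lemma 5.** *Let $\theta=\lceil n^2(n\ell+3)/(\eta f(1))^2\rceil$. With probability at least $0.99$, every plan satisfies $|\hat\sigma(\bar S)-\sigma(\bar S)|\le\eta\,\mathrm{OPT}$.*

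*Proof.* The estimate is an average of $\theta$ independent variables in $[0,n]$ with mean $\sigma(\bar S)$. By Hoeffding's inequality, its error exceeds $\eta f(1)$ with probability at most $2e^{-2(n\ell+3)}$. There are at most $2^{n\ell}$ plans, and $\mathrm{OPT}\ge f(1)$. A union bound completes the proof. □

### B. Upper Bound by Linear Programming

In the program below, $x_{uj}$ represents the assignment $(u,j)$. The variable $z_{is}$ indicates that sample $i$ receives exactly $s\in\{0,\dots,\ell\}$ pieces, and $w_{ijs}$ indicates that, in addition, piece $j$ is among them.

$$
\begin{aligned}
\max\quad&\frac n\theta\sum_{i,s}f(s)\,z_{is}\\
\text{s.t.}\quad&\sum_{u,j}x_{uj}\le k,\qquad\sum_sz_{is}=1\quad\forall i,\\
&\sum_jw_{ijs}=s\,z_{is}\quad\forall i,s,\qquad w_{ijs}\le z_{is}\quad\forall i,j,s,\\
&\sum_sw_{ijs}\le\sum_{u\in R_i^j}x_{uj}\quad\forall i,j,\qquad x,z,w\ge0.
\end{aligned}\tag{5}
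$$

Let LP be its optimal value. Every feasible plan gives a 0/1 solution of value $\hat\sigma(\bar S)$, so $\hat\sigma(\bar S)\le\mathrm{LP}$.

**Lemma 6.** *Take a feasible solution of (5). Form $\bar S'$ by including each assignment $(u,j)$ independently with probability $1-e^{-x_{uj}}$. Then, for every sample $i$,*

$$\mathbb E f(N_i(\bar S'))\ge\gamma_\ell\sum_sf(s)z_{is}.$$

*Proof.* Put $y_j=\sum_sw_{ijs}$ and $y_j^*=\sum_{s\ge j}z_{is}$. The pieces arrive independently, and piece $j$ arrives with probability $1-\exp(-\sum_{u\in R_i^j}x_{uj})\ge1-e^{-y_j}$. So the left side is at least $F(y)$.

Any $h$ coordinates of $y$ sum to at most $\sum_s\min\{h,s\}z_{is}=\sum_{j\le h}y^*_j$, with equality for $h=\ell$. That is, $y^*$ majorizes $y$. By Rado's theorem [17], $y$ is then a convex combination of permutations of $y^*$. Symmetry and Lemma 1 give $F(y)\ge F(y^*)$. Finally, $y^*\in\Delta_\ell$ and $L(y^*)=\sum_sf(s)z_{is}$, so Lemma 2 applies. □

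### C. Rounding within the Budget

The plan $\bar S'$ may exceed the budget, so we thin it slightly. Choose an integer $s_0\ge1$ with $f(s_0)\ge1-\eta$, and set

$$\zeta=\eta/s_0,\qquad k_0=\lceil1/(\zeta^2\eta f(1))\rceil.$$

These constants depend only on $\alpha,\beta,\varepsilon$.

> **Algorithm 1** Relax-and-Round
>
> 1. Draw $\theta$ samples as in Lemma 5.
> 2. If $k<k_0$, enumerate all feasible plans and return one that maximizes $\hat\sigma$.
> 3. Compute an optimal solution of (5).
> 4. Repeat $\lceil5/\eta\rceil$ times: form a plan $\bar S$ by including each $(u,j)$ independently with probability $(1-\zeta)(1-e^{-x_{uj}})$. If $|\bar S|>k$, replace it by the empty plan.
> 5. Return the plan from Line 4 with the largest $\hat\sigma$.

**Lemma 7.** *If $k\ge k_0$, each repetition of Line 4 yields a feasible plan whose expected $\hat\sigma$ is at least $(1-\eta)^3\gamma_\ell\,\mathrm{LP}$.*

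*Proof.* View $\bar S$ as obtained from $\bar S'$ by deleting each assignment independently with probability $\zeta$. Fix a sample $i$ and condition on $\bar S'$. Choose $\min\{N_i(\bar S'),s_0\}$ assignments that deliver distinct pieces to this sample. They all survive with probability at least $1-\eta$. Moreover, $f(\min\{s,s_0\})\ge(1-\eta)f(s)$ for all $s$. Hence

$$\mathbb E f(N_i(\bar S))\ge(1-\eta)^2\,\mathbb E f(N_i(\bar S')). \tag{6}$$

The size $|\bar S|$ has mean at most $(1-\zeta)k$ and variance at most $k$. By Chebyshev's inequality, $\Pr[|\bar S|\ge k]\le1/(\zeta^2k)\le\eta f(1)$.

Order the assignments $(u,j)$ with $u\in R_i^j$, and condition on which of them is the first to be included. Those before it are absent, and all assignments not yet examined keep their distribution. The budget is exceeded only if at least $k$ of the unexamined assignments are included, which has probability at most $\Pr[|\bar S|\ge k]$. Since $f(0)=0$ and $f\le1$,

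$$\mathbb E\big[f(N_i(\bar S))\,\mathbf 1_{|\bar S|>k}\big]\le\eta f(1)\Pr[N_i(\bar S)\ge1]\le\eta\,\mathbb E f(N_i(\bar S)).$$

Combine this with (6) and Lemma 6, and sum over the samples. □

**Theorem 3.** *For fixed $\alpha,\beta,\varepsilon$, Algorithm 1 runs in polynomial time, even when $\ell$ is part of the input. With probability at least $0.98$, it returns a feasible plan of utility at least $(\gamma_\ell-\varepsilon)\mathrm{OPT}$.*

*Proof.* Line 2 examines at most $(n\ell+1)^{k_0}$ plans, and (5) has polynomial size. We may assume $\gamma_\ell>\varepsilon$. Condition on samples for which the conclusion of Lemma 5 holds. If $k<k_0$, the ratio is at least $1-2\eta$.

Otherwise, the value of one repetition lies in $[0,\mathrm{LP}]$ and has mean at least $(\gamma_\ell-3\eta)\mathrm{LP}$. It therefore reaches $(\gamma_\ell-4\eta)\mathrm{LP}$ with probability at least $\eta$. All repetitions fall short with probability at most $e^{-5}<0.01$. Since $\mathrm{LP}\ge(1-\eta)\mathrm{OPT}$, a successful run has utility at least

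$$(\gamma_\ell-4\eta)(1-\eta)\mathrm{OPT}-\eta\,\mathrm{OPT}\ge(\gamma_\ell-6\eta)\mathrm{OPT}.$$

The remaining slack covers computing the exponentials to polynomially many bits. □

## VI. Evaluation of the Threshold

Formula (1) consists of $\binom{\ell+1}2$ minimizations in one variable. We evaluate it in three cases.

**Theorem 4.** *Let $p=1-1/e$.*

*(a) If $f$ is concave on $\{0,\dots,\ell\}$, then $\gamma_\ell=p$.*

*(b) With $\rho=f(2)/f(1)$, we have $\gamma_2=\min\{p,\ p^2+2p(1-p)/\rho,\ 2/\rho\}$.*

*(c) For fixed $\beta$ and $\alpha\to\infty$, we have $\gamma_\infty=\Theta(\alpha e^{-\alpha})$.*

*Proof.* Write $F_h$ and $L_h$ for the functions $F$ and $L$ defined from another curve $h$.

(a) For $h(s)=\min\{s,c\}$ with $c\in[\ell]$, and for $y\in\Delta_\ell$,

$$F_h(y)\ge\sum_{j\le c}(1-e^{-y_j})\ge p\sum_{j\le c}y_j=pL_h(y).$$

Every nondecreasing concave $h$ with $h(0)=0$ is a nonnegative combination of these curves on $\{0,\dots,\ell\}$. It therefore also satisfies $F_h\ge pL_h$. Equality holds at $y=(1,0,\dots,0)$.

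(b) For $(a,b)=(0,1)$, the infimum in (1) is $p$. For $(a,b)=(1,2)$, the numerator is concave in $t$ and the denominator is positive and affine. The infimum is thus one of the endpoint values, $p$ and $p^2+2p(1-p)/\rho$.

For $(a,b)=(0,2)$, the quotient is $\varphi(t)/(\rho t)$, where

$$\varphi(t)=\rho-2(\rho-1)e^{-t}+(\rho-2)e^{-2t}.$$

Since $\rho>1$, the function $\varphi''$ changes sign at most once, and only from positive to negative. The same holds for $t\varphi'-\varphi$, which vanishes at 0 and has derivative $t\varphi''$. Hence the infimum of $\varphi(t)/(\rho t)$ is its limit $2/\rho$ at 0 or its value $p^2+2p(1-p)/\rho$ at 1.

(c) Let $h(s)=\min\{1,\beta s/\alpha\}$. For $s\ge1$, the value $f(s)$ lies between $\frac12\min\{1,e^{\beta s-\alpha}\}$ and $\min\{1,e^{\beta s-\alpha}\}$. Since $e^x\ge x$, we get $f\ge\frac12\alpha e^{-\alpha}h$. For large $\alpha$, the inequality $e^{x-\alpha}\le x/\alpha$ holds at $x=\beta$ and $x=\alpha$, and hence between them by convexity. This gives $f\le h$. By the proof of (a),

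$$F\ge\tfrac12\alpha e^{-\alpha}F_h\ge\tfrac p2\alpha e^{-\alpha}L_h\ge\tfrac p2\alpha e^{-\alpha}L$$

for every $\ell$. Conversely, taking $a=0$, $b=\lceil\alpha/\beta\rceil$ and $t\to0$ in (1) gives $\gamma_\infty\le bf(1)/f(b)\le2be^{\beta-\alpha}$. □

Table I applies these formulas, with $\beta=1$, to parameters used in [16]. In the first row, $f$ is concave. The last row uses $a=0$, $b=3$ and $t=1$ in (1).

TABLE I: Thresholds for $\beta=1$

| $\alpha$ | $\ell$ | $\gamma_\ell$ |
|---|---|---|
| 2 | any | $1-1/e\approx0.632$ |
| 3 | 2 | $\approx0.606$ |
| 3 | $\ge3$ | $<0.552$ |

For $\alpha=2\beta$ we have $\rho=(1+e^\beta)/2$, so $\gamma_2\to0$ as $\beta\to\infty$. When $\alpha$ and $\beta$ are in the input, two pieces therefore suffice to make OIPA NP-hard to approximate within every constant factor.

## VII. Conclusion & Future Work

Unless NP ⊆ BPP, the best polynomial-time factor for general OIPA is $(1-o(1))n$, and the threshold for a fixed logistic curve and $\ell$ pieces is exactly $\gamma_\ell$. Algorithm 1 serves to locate this threshold. Its enumeration step has a large exponent, and we have not evaluated it experimentally. It remains open whether the same ratio can be reached in nearly linear time, and what the threshold becomes when the pieces affect each other's propagation.

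## VIII. Appendix

**Proof of Lemma 1.** We use the following special case of [2, Lemma 2.1 and Theorem 3.2]; see also [7].

> Let $P$ be a homogeneous polynomial of degree $d\ge2$ in which every monomial of degree $d$ has a positive coefficient. Suppose that the Hessian of each partial derivative of order $d-2$ is negative semidefinite on some linear hyperplane. Then $P$ is log-concave on the nonnegative orthant.

Fix $0<\xi\le1/(1+e^\alpha)$. Let $g(0)=\xi$ and $g(s)=f(s)$ for $s\ge1$. Then $g$ is positive and increasing. Since the logistic function is log-concave, $g(s)g(s+2)\le g(s+1)^2$ for all $s\ge0$.

For a nonnegative integer vector $a=(a_0,\dots,a_\ell)$, let $\nu(a)=|\{j\ge1:a_j>0\}|$ and $|a|=\sum_{j=0}^\ell a_j$. Define

$$P_d(x_0,\dots,x_\ell)=\sum_{|a|=d}g(\nu(a))\prod_{j=0}^\ell\frac{x_j^{a_j}}{a_j!}.$$

Take $a$ with $|a|=d-2$. Let $J=\{j\ge1:a_j=0\}$, and write $g_c=g(\nu(a)+c)$ for $c=0,1,2$. The $(i,j)$ entry of the Hessian of $\partial^aP_d$ is $g_c$ with $c=|\{i,j\}\cap J|$. For $v\in\mathbb R^{\ell+1}$, put $X=\sum_{j\notin J}v_j$ and $Y=\sum_{j\in J}v_j$. The quadratic form of the Hessian at $v$ is

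$$
\begin{aligned}
&g_0X^2+2g_1XY+g_2Y^2-(g_2-g_1)\sum_{j\in J}v_j^2\\
&\qquad=\frac{(g_1X+g_2Y)^2}{g_2}-\Big(\frac{g_1^2}{g_2}-g_0\Big)X^2-(g_2-g_1)\sum_{j\in J}v_j^2.
\end{aligned}
$$

This is nonpositive on the hyperplane $g_1X+g_2Y=0$. Hence $P_d$ is log-concave, and so is

$$F_d(y)=d!\,P_d\Big(1-\frac{y_1+\dots+y_\ell}d,\ \frac{y_1}d,\dots,\frac{y_\ell}d\Big)$$

on $\{y\ge0:\sum_jy_j\le d\}$.

Now $F_d(y)=\mathbb E\,g(\nu(a))$, where $a$ is multinomial with $d$ trials and the displayed probabilities. As $d\to\infty$, the counts $a_1,\dots,a_\ell$ converge in distribution to independent Poisson variables with means $y_1,\dots,y_\ell$. Thus $F_d(y)\to F(y)+\xi e^{-\sum_jy_j}$. Pointwise limits preserve log-concavity, so letting $d\to\infty$ and then $\xi\to0$ proves the lemma. □
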